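# Learning Noisy GLMs Beyond the Zero-One Loss: When is Massart Harder than Random?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a generalized linear model (GLM) with Massart noise, efficient learners match the classification error that is optimal under random noise [CKMY20, CKST24]. We ask whether the same holds for other losses, such as the squared loss or classification with a reject option.

Our main algorithm is a reweighted perceptron that does so whenever the loss and the link satisfy a growth condition. For the squared loss and any concave $L$-Lipschitz link, including the logistic link, it uses $\widetilde O(L^2\epsilon^{-2})$ samples, which is the GLMtron bound for random noise.

We also show that some condition is needed. For statistical query algorithms, the zero-one loss is, up to equivalence, the *only* loss for which the random-noise benchmark can be reached efficiently for every link. For symmetric losses we determine the optimal approximation ratio, which is $2$ for the squared loss. Finally, even for the logistic link, a reject option rules out fully polynomial statistical query algorithms.

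## 1 Introduction

We consider prediction in generalized linear models whose labels may be less noisy than the model specifies. The model is due to Chen, Koehler, Moitra and Yau [CKMY20], and we use the formulation of Chandrasekaran, Kontonis, Stavropoulos and Tian [CKST24]. Let $\mathbb B^d$ be the Euclidean unit ball. A *link* is an odd, non-decreasing function with values in $[-1,1]$.

**Definition 1 (Massart GLM).** Let $\sigma$ be a link and $\gamma\in(0,1)$. Call $m\in[-1,1]$ *admissible at* $t$ if $tm\ge t\sigma(t)$. A distribution $D$ on $\mathbb B^d\times\{\pm1\}$ is a *$\sigma$-Massart GLM with margin $\gamma$* if there is a unit vector $\mathbf w^\star$ such that, almost surely:

- $|\mathbf w^\star\cdot\mathbf x|\ge\gamma$.
- $\mathbf E[y\mid\mathbf x]$ is admissible at $\mathbf w^\star\cdot\mathbf x$.

*Random noise* is the case $\mathbf E[y\mid \mathbf x]=\sigma(\mathbf w^\star\cdot\mathbf x)$. In general, an adversary may make the label more reliable wherever it likes. The link $(1-2\eta)\,\mathrm{sign}(t)$ gives halfspaces with Massart noise rate $\eta$.

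There is strong evidence that the Bayes error is intractable in this model [DK22, NT22]. The accepted target is therefore the error that would be optimal had the adversary done nothing. The Perspectron of [CKST24] reaches this target to within $\epsilon$ using $\widetilde O(\gamma^{-2}\epsilon^{-2})$ samples for halfspaces, and $\widetilde O(\gamma^{-2}\epsilon^{-4})$ samples for any known link.

These results concern the zero-one loss. However, a main reason to fit a GLM is that it reports a confidence, which is used to forecast or to decide when to abstain. The benchmark extends to all such tasks.

**Definition 2 (Loss and benchmark).** A *loss* is a continuous function $\ell:\mathcal A\times\{\pm1\}\to[0,1]$, where $\mathcal A$ is a compact set of actions. For $b\in[-1,1]$, let $\ell(a,b)$ be the expected loss of $a$ on a label with mean $b$. Define
$$H(b):=\min_{a\in\mathcal A}\ell(a,b),\qquad \mathrm{opt}_{\rm RCN}:=\mathbf E\big[H(\sigma(\mathbf w^\star\cdot\mathbf x))\big].$$
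The loss is *symmetric* if each action $a$ has a mirror action $a'$ with $\ell(a',y)=\ell(a,-y)$.

Under random noise, every loss is easy. For a $\gamma^{-1}$-Lipschitz link, GLMtron estimates $\mathbf E[y\mid\mathbf x]$ to mean squared error $\widetilde O(\gamma^{-1}n^{-1/2})$ from $n$ samples [KKKS11, Theorem 1]. Best responding to this estimate gives loss $\mathrm{opt}_{\rm RCN}+\epsilon$ with $n=\widetilde O(\gamma^{-2}\epsilon^{-4})$. Under Massart noise, a learner who knows $\mathbf w^\star$ still attains $\mathrm{opt}_{\rm RCN}$ for every symmetric loss. This suggests the following question, which to our knowledge has not been considered.

> *For which losses and links can the random-noise benchmark be reached efficiently under Massart noise?*

### 1.1 Our results

Throughout, the learner knows the link. We call a link *concave* if it is concave on $[0,1]$.

**A Perspectron for other losses.** Fix a symmetric loss, and let $a(u)$ be a best response to the mean $\sigma(u)$. The *stake*
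$$\Psi(u):=\tfrac12\big(\ell(a(u),-1)-\ell(a(u),1)\big)$$
measures how heavily this response bets on a positive label. Our three running examples are as follows, for $u>0$.

| Loss | $H(b)$ | $\Psi(u)$ |
|---|---|---|
| Zero-one | $(1-\lvert b\rvert)/2$ | $1/2$ |
| Squared, $(y-a)^2/4$ | $(1-b^2)/4$ | $\sigma(u)/2$ |
| Reject option at cost $c\in(0,\frac12)$ [Cho70] | $\min\{c,(1-\lvert b\rvert)/2\}$ | $\frac12\mathbf 1\{\sigma(u)\ge1-2c\}$ |

**Theorem 1 (Informal, see Theorem 4).** *Suppose $\Psi(u)/u$ is non-increasing on $(0,1]$. Then Algorithm 1 attains loss $\mathrm{opt}_{\rm RCN}+\epsilon$ using $\widetilde O(\gamma^{-2}\epsilon^{-2})$ samples and polynomial time. For the squared loss and a concave $L$-Lipschitz link with $L\ge1$, it uses $\widetilde O(L^2\epsilon^{-2})$ samples and needs no margin.*

The second statement covers the logistic, probit and clipped linear links. The zero-one loss meets the hypothesis for every link, so as a by-product we remove the $\epsilon^{-2}$ overhead for GLMs that [CKST24] left open.

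**The zero-one loss is exceptional.** Our lower bounds hold in the statistical query (SQ) model [Kea98] and allow arbitrary output hypotheses. They all use $\gamma^{-1}$-Lipschitz links in dimension $O(\gamma^{-1})$, so the corresponding random-noise problems take time $\mathrm{poly}(\gamma^{-1},\epsilon^{-1})$.

**Theorem 2 (Informal, see Theorem 6).** *Efficient SQ algorithms attain $\mathrm{opt}_{\rm RCN}+\epsilon$ for every link if and only if $H(b)=c_0-c_1|b|$, that is, the loss is equivalent to the zero-one loss. For a symmetric loss with $H(1)=0<H(0)$, the smallest $\alpha$ for which they attain $\alpha\cdot\mathrm{opt}_{\rm RCN}+\epsilon$ for every link is*
$$\alpha^\star=|H'(1)|/H(0).$$

Thus $\alpha^\star=2$ for the squared loss, and $\alpha^\star=\frac1{2c}$ for the reject option.

**Between the two extremes.** When the stake grows faster than linearly, its growth appears in the exponent of the complexity.

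**Theorem 3 (Informal, see Theorems 5 and 7).** *If $\Psi(u)/u^k$ is non-increasing for an odd integer $k$, then $\mathrm{opt}_{\rm RCN}+\epsilon$ is attainable in time $\mathrm{poly}(d,\gamma^{-k},\epsilon^{-1})$. An exponent of $\Omega(k)$ is necessary for SQ algorithms, even for the squared loss. For the logistic link with a reject option, the optimal exponent of $\gamma^{-1}$ is between $\Omega(\epsilon^{-2/5})$ and $\widetilde O(\epsilon^{-1})$.*

So in Massart logistic regression, classification and squared-loss forecasting are possible in fully polynomial time, while deciding when to abstain is SQ-hard. Table 1 collects the bounds.

| Loss | Link | Samples | SQ lower bound |
|---|---|---|---|
| Zero-one [CKST24] | any | $\gamma^{-2}\epsilon^{-4}$ | |
| Zero-one | any | $\gamma^{-2}\epsilon^{-2}$ | |
| Squared | concave, $L$-Lipschitz | $L^2\epsilon^{-2}$ | |
| Squared | $\sigma(u)/u^k$ non-increasing | $\gamma^{-2k}\epsilon^{-2}$ | $\gamma^{-\Omega(k)}$ |
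| Reject option | logistic | $\gamma^{-\widetilde O(1/\epsilon)}\epsilon^{-2}$ | $\gamma^{-\Omega(\epsilon^{-2/5})}$ |
| Not equivalent to zero-one | worst case | | $\gamma^{-\omega(1)}$ |

*Table 1: The cost of reaching $\mathrm{opt}_{\rm RCN}+\epsilon$, up to logarithmic factors. Running times are polynomial in $d$ and the number of samples. All rows but the first are proved here.*

### 1.2 Technical overview

**Algorithms.** Following [CKMY20, CKST24], we look for an update whose mean separates a suboptimal $\mathbf w$ from $\mathbf w^\star$. Write $u=\mathbf w\cdot\mathbf x$, $t=\mathbf w^\star\cdot\mathbf x$ and $m=\mathbf E[y\mid\mathbf x]$. Give the GLMtron direction $(\sigma(u)-y)\mathbf x$ a weight $\omega(u)$. The progress made at $\mathbf x$, minus the loss paid there, is
$$\omega(u)(\sigma(u)-m)(u-t)-\ell(a(u),m).$$
This is affine in $m$, with slope $\omega(u)(t-u)+\Psi(u)$. The adversary moves $m$ in the direction of $\mathrm{sign}(t)$. Such a move helps the learner for every $t$ exactly when $\omega(u)=\Psi(u)/u$. We therefore iterate
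$$\mathbf w\gets\mathbf w-\lambda\,\frac{\Psi(\mathbf w\cdot\mathbf x)}{\mathbf w\cdot\mathbf x}\,\big(\sigma(\mathbf w\cdot\mathbf x)-y\big)\,\mathbf x. \tag{1}$$
A constant stake gives the inverse-margin weight of the Perspectron, and a linear stake gives GLMtron.

To keep the weight bounded, we round scores in $(-\gamma,\gamma)$ to $\pm\gamma$ and double the step there. This is a scalar version of the push-away operator proposed in [CKST24, Appendix B]. A stake of degree $k$ reduces to a linear one under the map $\mathbf x\mapsto\mathbf x^{\otimes k}$.

**Lower bounds.** We mix two distributions on the line that share many moments with a Gaussian, and give them different label means. After planting the mixture along a hidden direction, an SQ algorithm sees labels that appear independent of the examples. It can then do no better than a constant action. We choose a polynomial score of much lower degree that is large on part of the first distribution and small on all of the second. The link credits those large scores with extra confidence, which puts the benchmark below the loss of every constant action. For symmetric losses all scores in our instances are positive, so classification is trivial and only the confidence is hidden.

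### 1.3 Related work

Distribution-free learning of Massart halfspaces began with [DGT19], and the $\widetilde O(\gamma^{-2}\epsilon^{-2})$ bound is due independently to [CKST24] and [DZ24]. The works closest to ours are [CKMY20, CKST24]. We take from them the model, the certificate approach, and the idea of dividing by the current score.

Under random noise, GLMs are learned in squared loss by Isotron and GLMtron [KS09, KKKS11]. This extends to noise rates that are suitable functions of the score [MvRN16]. A linear stake corresponds to the convex matching loss of [AHW95]. Other reweightings of the GLMtron direction appear in [BTS22, ZWDD25]. Guarantees for arbitrary label noise also apply to our model, but they lose a square root or a link-dependent factor [GGKS23], assume Gaussian examples and lose a constant factor [ZWDD25], or take time exponential in the Lipschitz constant [SSS11]. The last of these also uses polynomial kernels.

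Our lower bounds use the hidden-direction method of [DKS17], the correlation argument of [FGRVX17], and the polynomial embedding of [DK22]. Lemma 5 is a discrete form of the displacement construction of [NT22], and our instance for asymmetric losses is essentially theirs. Pairs of consecutive Gauss–Hermite rules were used in [BLPR19]. Earlier lower bounds for Massart halfspaces [DK22, NT22] concern targets below the random-noise benchmark, whereas ours concern the benchmark itself.

### 1.4 Limitations and open problems

Our algorithms need to know the link. Theorem 2 is tight in the worst case over links, and the exponent $\Theta(k)$ is tight in the worst case over stakes of degree $k$. We do not characterize the individual pairs of loss and link that admit a fully polynomial algorithm. The exact exponent for the reject option is also open, as is hardness outside the SQ model.

## 2 Preliminaries

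We set $\mathrm{sign}(0)=1$ and write $\Pi$ for the Euclidean projection onto $\mathbb B^d$. The loss of a rule $h:\mathbb B^d\to\mathcal A$ is $\mathcal L(h):=\mathbf E_D[\ell(h(\mathbf x),y)]$. The function $H$ is concave and $\frac12$-Lipschitz, since it is a minimum of affine functions with slopes in $[-\frac12,\frac12]$.

**Symmetric losses.** Here $H$ is even. For $u>0$, fix (measurably) a best response $a(u)$ to $\sigma(u)$ with $\Psi(u)\ge0$. One exists, because mirroring an action with negative stake cannot hurt when $\sigma(u)\geq 0$. Let $a(-u)$ be its mirror. Then $\Psi$ is odd, $|\Psi|\le\frac12$, and
$$\ell(a(u),m)=H(\sigma(u))-\Psi(u)\,(m-\sigma(u))\qquad\text{for all }u\ne0,\ m\in[-1,1]. \tag{2}$$
In particular, the rule $\mathbf x\mapsto a(\mathbf w^\star\cdot\mathbf x)$ has loss at most $\mathrm{opt}_{\rm RCN}$. We assume that $\sigma$, $a$ and $\ell$ can be evaluated in unit time.

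**Statistical queries.** A query of tolerance $\tau$ is a function $f:\mathbb B^d\times\{\pm1\}\to[-1,1]$. It may be answered by any number within $\tau$ of $\mathbf E_D[f]$.

**Definition 3 (Hardness).** The target $\alpha\cdot\mathrm{opt}_{\rm RCN}+\epsilon$ is *$C$-hard* on a class of links if, for arbitrarily small $\gamma$, the class contains a $\gamma^{-1}$-Lipschitz link $\sigma$ with the following property. No algorithm making at most $\gamma^{-C}$ queries of tolerance $\gamma^{C}$ reaches the target with probability $\frac23$ on every $\sigma$-Massart GLM with margin $\gamma$ in dimension at most $2/\gamma$. When no class is named, we mean all links.

**Designs.** A *$K$-design* is a finitely supported distribution on $\mathbb R$ whose first $K$ moments equal those of $\mathcal N(0,1)$. The Gauss–Hermite rule $G_n$ is a $(2n-1)$-design. Its atoms are the $n$ zeros of the Hermite polynomial $\mathrm{He}_n$, and the atom $z$ has mass $(n-1)!/(n\,\mathrm{He}_{n-1}(z)^2)$ [Sze75].

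**Fact 1.** *The atoms of $G_n$ satisfy $z^2\le4(n-1)$ and are at least $\pi/\sqrt{n+1}$ apart. If $n$ is even, they satisfy $z^2\ge2/n$. If $n$ is odd, $G_n(\{0\})\ge n^{-1/2}$.*

*Proof.* The atoms are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{n-1}$, which gives the first bound. The function $f=e^{-z^2/4}\mathrm{He}_n$ solves $f''+(n+\frac12-\frac{z^2}4)f=0$, so Sturm comparison gives the spacing. For even $n$, the atoms come in pairs $\pm z$, and $\sum_z z^{-2}=-\mathrm{He}_n''(0)/\mathrm{He}_n(0)=n$. For $n=2j+1$, the mass at zero is $\prod_{i\le j}\frac{2i}{2i+1}$, whose square is at least $\prod_{i\le j}\frac{2i-1}{2i+1}=\frac1n$. ∎

## 3 Algorithms for symmetric losses

In this section the loss is symmetric. For odd $k$, define the *defect*
$$\Delta_k:=\sup_{t,u\in[\gamma,1]}\Big(\Psi(t)-\Psi(u)\frac{t^k}{u^k}\Big)\big(\sigma(t)-\sigma(u)\big). \tag{3}$$
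If $\Psi(u)/u^k$ is non-increasing, the product in (3) is never positive, so $\Delta_k=0$. Let $\Lambda>0$ be an upper bound on $\Psi(u)/u$ over $[\gamma,1]$. We may always take $\Lambda=\frac1{2\gamma}$.

### 3.1 Separating hyperplanes

**Warmup: scores outside the margin.** We first show that the progress of the update (1) pays for the excess loss at each example.

**Lemma 1 (Separating hyperplane).** *Let $|u|,|t|\in[\gamma,1]$, and let $m$ be admissible at $t$. Then*
$$\ell(a(u),m)-H(\sigma(t))\le\frac{\Psi(u)}{u}\,(\sigma(u)-m)(u-t)+\Delta_1 .$$

*Proof.* Negating $(u,t,m)$ changes neither side, so assume $u>0$. By (2), the claim is equivalent to
$$H(\sigma(u))-H(\sigma(t))\le\frac{\Psi(u)}u\,t\,(m-\sigma(u))+\Delta_1. \tag{4}$$
We have $H(\sigma(u))\le\ell(a(|t|),\sigma(u))$ and $H(\sigma(t))=H(\sigma(|t|))$. Applying (2) and then (3),
$$H(\sigma(u))-H(\sigma(t))\le\Psi(|t|)\big(\sigma(|t|)-\sigma(u)\big)\le\frac{\Psi(u)}u\,|t|\,\big(\sigma(|t|)-\sigma(u)\big)+\Delta_1 .$$
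Finally, $|t|\sigma(|t|)\le tm$ by admissibility, and $|t|\sigma(u)\ge t\sigma(u)$. This proves (4). ∎

**Scores inside the margin.** Define
$$\tilde u:=\mathrm{sign}(u)\max\{|u|,\gamma\},\qquad g(u,y):=\big(1+\mathbf 1\{|u|<\gamma\}\big)\,\frac{\Psi(\tilde u)}{\tilde u}\,\big(\sigma(\tilde u)-y\big).$$
Then $|g|\le4\Lambda$. The rule associated with $\mathbf w\in\mathbb B^d$ is $h_{\mathbf w}(\mathbf x):=a(\tilde u)$, where $u=\mathbf w\cdot\mathbf x$. For the zero-one loss this is the halfspace $\mathrm{sign}(\mathbf w\cdot\mathbf x)$.

**Lemma 2 (Bounded separating hyperplane).** *Let $D$ be a $\sigma$-Massart GLM with margin $\gamma$. For every $\mathbf w\in\mathbb B^d$,*
$$\mathbf E_D\big[g(\mathbf w\cdot\mathbf x,y)\,\mathbf x\big]\cdot(\mathbf w-\mathbf w^\star)\ge\mathcal L(h_{\mathbf w})-\mathrm{opt}_{\rm RCN}-\Delta_1 .$$

*Proof.* Fix $\mathbf x$, and let $u=\mathbf w\cdot\mathbf x$, $t=\mathbf w^\star\cdot\mathbf x$ and $m=\mathbf E[y\mid\mathbf x]$. Since $g$ is affine in $y$, it suffices to show
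$$g(u,m)(u-t)\ge\ell(a(\tilde u),m)-H(\sigma(t))-\Delta_1.$$
For $|u|\ge\gamma$ this is Lemma 1. Otherwise, by symmetry, assume $0\le u<\gamma$, so that $\tilde u=\gamma$. By Lemma 1 at the score $\gamma$, it is enough to check that
$$2(\sigma(\gamma)-m)(u-t)\ge(\sigma(\gamma)-m)(\gamma-t).$$
If $t\ge\gamma$, this holds because $m\ge\sigma(\gamma)$ and $2(t-u)\ge t-\gamma$. If $t\le-\gamma$, it holds because $m\le0\le\sigma(\gamma)$ and $2(u+|t|)\ge\gamma+|t|$. ∎

### 3.2 The staked Perspectron

> **Algorithm 1: StakedPerspectron**
>
> **Input:** independent samples $(\mathbf x^i,y^i)$ from $D$ for $i\le T_1+T_2$.
>
> 1. Set $\mathbf w^1\gets\mathbf 0$ and $\lambda\gets1/(4\Lambda\sqrt{T_1})$.
> 2. For $i=1,\dots,T_1$, set $\mathbf w^{i+1}\gets\Pi\big(\mathbf w^i-\lambda\,g(\mathbf w^i\cdot\mathbf x^i,y^i)\,\mathbf x^i\big)$.
> 3. Return the rule $h_{\mathbf w^i}$, $i\le T_1$, with the least average loss on the last $T_2$ samples.

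We first show that some iterate is good, using the analysis of online gradient descent [Zin03].

**Lemma 3.** *Let $\delta\in(0,\frac12]$. With probability at least $1-\frac\delta2$,*
$$\frac1{T_1}\sum_{i\le T_1}\mathcal L(h_{\mathbf w^i})\le\mathrm{opt}_{\rm RCN}+\Delta_1+16\Lambda\sqrt{\frac{\ln(2/\delta)}{T_1}}.$$

*Proof.* Let $Z_i:=g(\mathbf w^i\cdot\mathbf x^i,y^i)\,\mathbf x^i\cdot(\mathbf w^i-\mathbf w^\star)$. Projection does not increase the distance to $\mathbf w^\star$, so
$$\|\mathbf w^{i+1}-\mathbf w^\star\|^2\le\|\mathbf w^i-\mathbf w^\star\|^2-2\lambda Z_i+16\lambda^2\Lambda^2 .$$
Summing gives $\sum_iZ_i\le\frac1{2\lambda}+8\lambda\Lambda^2T_1=4\Lambda\sqrt{T_1}$. Since $|Z_i|\le8\Lambda$, the Azuma–Hoeffding inequality shows that, with probability at least $1-\frac\delta2$,
$$\sum_i\mathbf E[Z_i\mid\mathbf w^i]\le\sum_iZ_i+8\Lambda\sqrt{2T_1\ln(2/\delta)}\le 16\Lambda\sqrt{T_1\ln(2/\delta)}.$$
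By Lemma 2, the $i$th term on the left is at least $\mathcal L(h_{\mathbf w^i})-\mathrm{opt}_{\rm RCN}-\Delta_1$. ∎

**Theorem 4.** *Let $D$ be a $\sigma$-Massart GLM with margin $\gamma$, let the loss be symmetric, and let $\epsilon,\delta\in(0,\frac12]$. Take*
$$T_1=\big\lceil1024\Lambda^2\epsilon^{-2}\ln(2/\delta)\big\rceil,\qquad T_2=\big\lceil8\epsilon^{-2}\ln(4T_1/\delta)\big\rceil .$$
*Then Algorithm 1 runs in time $O(dT_1T_2)$, and with probability at least $1-\delta$ its output has loss at most $\mathrm{opt}_{\rm RCN}+\Delta_1+\epsilon$.*

*Proof.* By Lemma 3, except with probability $\frac\delta2$, some iterate has loss at most $\mathrm{opt}_{\rm RCN}+\Delta_1+\frac\epsilon2$. By Hoeffding's inequality, except with probability $\frac\delta2$, all $T_1$ averages in Step 3 are within $\frac\epsilon4$ of their means. Step 3 dominates the running time. ∎

**Remark 1.** For the squared loss and a concave $L$-Lipschitz link, $\Psi(u)/u=\sigma(u)/(2u)$ is non-increasing and at most $L/2$. So $\Delta_1=0$ and we may take $\Lambda=L/2$. This ratio extends continuously to $u=0$, and so does Lemma 1. The lemma also holds at $t=0$ for every $m$, where (4) reads $H(\sigma(u))\le H(0)$. Hence Theorem 4 holds in this case with $\gamma=0$.

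### 3.3 Faster-growing stakes

**Theorem 5.** *In the setting of Theorem 4, let $k$ be odd. Loss $\mathrm{opt}_{\rm RCN}+\Delta_k+\epsilon$ is attainable with probability $1-\delta$ using $n=\widetilde O(\gamma^{-2k}\epsilon^{-2}\log\frac1\delta)$ samples and time $\mathrm{poly}(d,k,n)$. If $\sigma$ is concave, then loss $\mathrm{opt}_{\rm RCN}+4\epsilon$ is attainable within the same bounds for some $k=O(\epsilon^{-1}\log\frac1\epsilon)$.*

*Proof.* The law of $(\mathbf x^{\otimes k},y)$ is a Massart GLM with target $(\mathbf w^\star)^{\otimes k}$, margin $\gamma^k$, link $\sigma(u^{1/k})$ and stake $\Psi(u^{1/k})$. Its defect of order $1$ equals $\Delta_k$, so Theorem 4 gives the stated loss. The iterates are linear combinations of lifted examples. Their scores and norms can therefore be computed from the kernel $(\mathbf x\cdot\mathbf x')^k$.

Now let $\sigma$ be concave. On the action set $\mathcal A\times\{\pm1\}$, consider the loss
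$$\ell'((a,s),y):=(1-\epsilon)\,\ell(a,y)+\epsilon\,\mathbf 1\{s\ne y\}.$$
It is symmetric, and its stake lies in $[\frac\epsilon2,\frac12]$ for $u>0$. Choose an odd $k$ with $(1+\epsilon)^k\ge1/\epsilon$, and consider the product in (3) for $\ell'$.

If $\max\{t/u,u/t\}\ge1+\epsilon$, the product is non-positive. Otherwise, concavity gives $|\sigma(t)-\sigma(u)|\le\epsilon$. The first factor is at most $\frac12$ when $t\ge u$, and at least $-\frac12$ when $t<u$. Hence $\Delta_k\le\frac\epsilon2$.

Apply the first claim to $\ell'$ and discard the second coordinate of the action. Since $|\ell'-\ell|\le\epsilon$, returning to $\ell$ changes the loss and the benchmark by at most $\epsilon$ each. ∎

These algorithms can be implemented with statistical queries. One estimates the vector in Lemma 2 coordinatewise to Euclidean error $O(\epsilon)$, which changes the progress in each step by $O(\epsilon)$.

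## 4 Lower bounds

We reduce each lower bound to a finite construction on the line in Section 4.1. Sections 4.2 and 4.3 give the constructions.

### 4.1 From templates to hard instances

**Definition 4 (Template).** Let $\sigma_0:\mathbb R\to[-1,1]$ be a Lipschitz link. A *$(K,r)$-template* consists of a polynomial $Q$ of degree $r\ge1$ and a finitely supported random pair $(z,m)\in\mathbb R\times[-1,1]$ with $b:=\mathbf E[m]\in(-1,1)$, such that:

1. The law of $z$ is a $K$-design, and $\mathbf E[mz^j]=b\,\mathbf E[z^j]$ for all $j\le K$.
2. For each $(z,m)$ in the support, $Q(z)\ne0$, and $m$ is admissible for $\sigma_0$ at $Q(z')$ for all $z'$ near $z$.

Its *benchmark* is $V:=\mathbf E[H(\sigma_0(Q(z)))]$.

Condition 1 holds for any mixture of $K$-designs in which $m$ is constant on each component. It is preserved if $m$ is replaced by $\mathbf E[m\mid z]$.

**Lemma 4.** *If a $(K,r)$-template satisfies $H(b)>\alpha V+\epsilon$, then $\alpha\cdot\mathrm{opt}_{\rm RCN}+\epsilon$ is $\frac K{8r}$-hard on the links $t\mapsto\sigma_0(Wt)$, $W>0$.*

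*Proof.* Let $N\to\infty$ with the template fixed. Set $\gamma:=N^{-r}$, $\rho:=1/\ln N$ and $\tau:=N^{-K/8}=\gamma^{K/(8r)}$.

*Planting the template.* Draw $(z,m)$, and then a label $y$ with mean $m$. Let $z':=\sqrt{1-\rho^2}\,z+\rho\nu$ for an independent $\nu\sim\mathcal N(0,1)$. For a unit vector $\mathbf v\in\mathbb R^N$, let $\boldsymbol\xi$ be $z'\mathbf v$ plus an independent standard Gaussian on $\mathbf v^\perp$. Let $P_{\mathbf v}$ be the law of $(\boldsymbol\xi,y)$. Under the reference law $P_0$, the vector $\boldsymbol\xi$ is standard Gaussian and $y$ is independent with mean $b$.

The density of $P_{\mathbf v}$ relative to $P_0$ has the form $1+F_{\mathbf v}$, where $F_{\mathbf v}(\boldsymbol\xi,y)=F(\mathbf v\cdot\boldsymbol\xi,y)$. By Condition 1, given either label, $z$ has the first $K$ Gaussian moments, and hence so does $z'$. The Hermite expansion of $F(\cdot,y)$ therefore contains only degrees above $K$.

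Given $z$, the density of $z'$ relative to $\mathcal N(0,1)$ is at most $\rho^{-1}e^{z^2/2}$. So in $L^2(P_0)$ we have $\chi:=\|F_{\mathbf v}\|^2=O(\log N)$. Normalized Hermite polynomials of degrees $i$ and $j$ in $\mathbf v\cdot\boldsymbol\xi$ and $\mathbf v'\cdot\boldsymbol\xi$ have inner product $\mathbf 1\{i=j\}(\mathbf v\cdot\mathbf v')^j$. Thus
$$|\langle F_{\mathbf v},F_{\mathbf v'}\rangle|\le\chi\,|\mathbf v\cdot\mathbf v'|^{K+1}.$$

*A query exposes few directions.* Fix a set $\mathcal V$ of $\lfloor e^{\sqrt N/8}\rfloor$ unit vectors with $|\mathbf v\cdot\mathbf v'|\le N^{-1/4}$ for all distinct pairs. A random choice works, since each pair fails with probability at most $2e^{-\sqrt N/2}$. For a function $f$ with $|f|\le1$, let $S_f$ be the set of $\mathbf v\in\mathcal V$ with $|\mathbf E_{P_{\mathbf v}}f-\mathbf E_{P_0}f|>\tau/2$. By Cauchy–Schwarz, for suitable signs,
$$\frac{|S_f|^2\tau^2}4\le\Big\|\sum_{\mathbf v\in S_f}\pm F_{\mathbf v}\Big\|^2\le|S_f|\,\chi+|S_f|^2\chi N^{-(K+1)/4}.$$
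For large $N$ we have $\chi N^{-(K+1)/4}\le\tau^2/8$, so $|S_f|\le8\chi/\tau^2=N^{O(1)}$.

*Obtaining a Massart GLM.* Fix $\delta>0$ so that, whenever $(z,m)$ is in the support and $|z'-z|\le\delta$, we have $|Q(z')|\ge\delta$ and $m$ is admissible at $Q(z')$. The event
$$\mathcal E:=\{|z'-z|\le\delta,\ \|\boldsymbol\xi\|^2\le2N\}$$
fails with probability $N^{-\omega(1)}$. Let $D_{\mathbf v}$ be the law of $(\mathbf x,y)$ given $\mathcal E$, where
$$\mathbf x:=\Big(\frac{\boldsymbol\xi}{2\sqrt N},\frac1{\sqrt2}\Big)^{\otimes r}.$$
Then $\|\mathbf x\|\le1$, and the dimension is $(N+1)^r\le2/\gamma$. Write $Q(z)=\sum_jq_jz^j$ and define
$$\mathbf w_{\mathbf v}:=\sum_{j=0}^r q_j\,(2\sqrt N)^j(\sqrt2)^{r-j}\,(\mathbf v,0)^{\otimes j}\otimes(\mathbf 0,1)^{\otimes(r-j)},$$
so that $\mathbf w_{\mathbf v}\cdot\mathbf x=Q(z')$. The summands are orthogonal, so $W:=\|\mathbf w_{\mathbf v}\|=O(N^{r/2})$ does not depend on $\mathbf v$.

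Take $\mathbf w^\star:=\mathbf w_{\mathbf v}/W$ and $\sigma(t):=\sigma_0(Wt)$. For large $N$, the margin is at least $\delta/W\ge\gamma$, and $\sigma$ is $\gamma^{-1}$-Lipschitz. Given $(z,m)$, the label is independent of $\boldsymbol\xi$ and $\mathcal E$. So $\mathbf E_{D_{\mathbf v}}[y\mid\mathbf x]$ is an average of admissible values, and is itself admissible. Hence $D_{\mathbf v}$ is a $\sigma$-Massart GLM with margin $\gamma$. Since $z'\to z$ in probability, it has $\mathrm{opt}_{\rm RCN}=V+o(1)$.

*Conclusion.* View queries and rules as functions of $(\boldsymbol\xi,y)$, extended arbitrarily where $\|\mathbf x\|>1$. Fix the coins of an algorithm that makes at most $1/\tau$ queries, and answer each query by its mean under $P_0$. Treat $\ell(h(\mathbf x),y)$, for the output $h$, as one more query. Its mean under $P_0$ is at least $H(b)$, because the label is independent of the example.

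The sets $S_f$ for these queries cover an $o(1)$ fraction of $\mathcal V$. For every other $\mathbf v$, all answers are valid for $D_{\mathbf v}$, since conditioning on $\mathcal E$ changes means by less than $\tau/2$. For such $\mathbf v$ and large $N$,
$$\mathcal L(h)\ge H(b)-\tau>\alpha\cdot\mathrm{opt}_{\rm RCN}+\epsilon .$$
Averaging over the coins gives a $\mathbf v$ on which the algorithm fails with probability $1-o(1)$. ∎

### 4.2 Worst-case links

We need two designs that are almost separated by a polynomial whose degree is much smaller than the number of matched moments.

**Lemma 5.** *For every $\zeta\in(0,1)$ and $C>0$, there are $K$-designs $A,B$ and a polynomial $R$ of degree $1\le r\le K/(8C)$ such that:*

1. *$R$ is negative on the support of $B$ and nonzero on the support of $A$.*
2. *$\mathbf{Pr}_{z\sim A}[R(z)>0]\ge1-\zeta$.*
3. *$A(\{z\})\le(1+\zeta)B(\{z\})$ whenever $R(z)<0$.*

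*Proof.* Let $A:=G_n$ and $K:=n-1$ for a large $n$. Let $Z$ be the set of atoms with $|z|\le\zeta^{-1/2}$. Chebyshev's inequality gives $A(Z)\ge1-\zeta$, and Fact 1 gives $|Z|=O(\sqrt{n/\zeta})$.

Move each atom in $Z$ to the right by $\delta$, and keep the others in place. Assign masses to these $n$ points by solving the Vandermonde system that matches the Gaussian moments of degrees $0,\dots,n-1$. The solution tends to the masses of $A$ as $\delta\to0$. Choose $\delta$ less than half the smallest gap between atoms, and small enough that each mass is at least $\frac1{1+\zeta}$ times its original value. This defines a $K$-design $B$. Let
$$R(z):=-\prod_{z_0\in Z}\big((z-z_0)^2-\delta^2/4\big).$$
On $Z$, exactly one factor is negative and the rest are positive. At all other atoms of $A$ and $B$, every factor is positive. This gives the three properties. Finally, $r=2|Z|\le K/(8C)$ for large $n$. ∎

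**Theorem 6.** *Let $\ell$ be any loss.*

*(a) If $H(b)=c_0-c_1|b|$ for constants $c_0,c_1$, then $\mathrm{opt}_{\rm RCN}+\epsilon$ is attainable for every link using $\widetilde O(\gamma^{-2}\epsilon^{-2})$ samples and polynomial time. Otherwise, there is an $\epsilon>0$ such that $\mathrm{opt}_{\rm RCN}+\epsilon$ is $C$-hard for every $C$.*

*(b) Let $\ell$ be symmetric with $H(1)=0<H(0)$, and let $\alpha^\star:=|H'(1)|/H(0)$, where $H'(1)$ is the left derivative. Then $\alpha^\star\cdot\mathrm{opt}_{\rm RCN}+\epsilon$ is attainable for every link within the same bounds. For each $0<\alpha<\alpha^\star$, there is an $\epsilon>0$ such that $\alpha\cdot\mathrm{opt}_{\rm RCN}+\epsilon$ is $C$-hard for every $C$.*

*Proof.* We begin with the upper bounds. In (a), concavity forces $c_1\ge0$. A best response to the mean $\pm\frac12$ has expected loss $c_0\mp c_1b$ on mean $b$, since this affine function touches $H$ from above inside a linear piece. On these two actions, the loss is $c_0-c_1$ plus $2c_1\le1$ times the zero-one loss. So Theorem 4 applies.

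In (b), let $\bar s:=\mathbf E|\sigma(\mathbf w^\star\cdot\mathbf x)|$. Theorem 4 for the zero-one loss gives a halfspace $h$ with $\beta:=\mathbf E[y\,h(\mathbf x)]\ge\bar s-\epsilon$. Estimate $\beta$ to within $\frac\epsilon2$. Play a best response to the estimate where $h=1$, and its mirror where $h=-1$. Since $H$ is $\frac12$-Lipschitz and non-increasing on $[0,1]$, the loss is at most $H(\beta)+\frac\epsilon2\le H(\bar s)+\epsilon$. By concavity,
$$H(0)(1-s)\le H(s)\le|H'(1)|(1-s)\qquad\text{for }s\in[0,1].$$
Therefore $H(\bar s)\le\alpha^\star H(0)(1-\bar s)\le\alpha^\star\cdot\mathrm{opt}_{\rm RCN}$.

For the lower bounds, we build two templates from the objects $A,B,R$ of Lemma 5. Rescale $R$ and choose $\delta>0$ so that $2\delta\le|R|\le1$ on both supports. In each case $\zeta$ and $\epsilon$ will not depend on $C$.

*First template.* Let $\sigma_0$ equal $0$ on $[0,2-\delta]$ and $1$ on $[2+\delta,\infty)$, and be linear in between. Let $Q:=2+R$ and $p\in(0,1)$. With probability $p$, draw $z\sim A$ and set $m=1$. Otherwise, draw $z\sim B$ and set $m=0$.

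All scores are positive, and $\sigma_0\circ Q$ vanishes near the support of $B$, so this is a template. It has
$$b=p,\qquad V\le pH(1)+(1-p)H(0)+\zeta .$$
For (b), note that $H(p)/((1-p)H(0))\to\alpha^\star$ as $p\to1$. So we can choose $p$, and then $\zeta$ and $\epsilon$, with $H(p)>\alpha V+\epsilon$. Lemma 4 completes the proof of (b). For (a), if $H$ is not affine on $[0,1]$, then $H(\frac12)>\frac12(H(0)+H(1))$. We conclude in the same way with $p=\frac12$ and $\alpha=1$.

*Second template.* It remains to treat the case where $H$ is not even. Suppose $H(-\beta)>H(\beta)$ for some $\beta\in(0,1)$. The opposite case follows by negating $Q$ and $m$. Let $\eta:=\frac{1-\beta}2$, $p:=\frac{\eta}{1+\zeta}$ and $Q:=R$. Let $\sigma_0(u)=\beta\,\mathrm{sign}(u)$ for $|u|\ge\delta$, and let it be linear in between.

With probability $p$, draw $z\sim A$ and set $y=1$. Otherwise, draw $z\sim B$ and set $y=-1$. Let $m:=\mathbf E[y\mid z]$. Where $R>0$, we have $m=1$. Where $R<0$, Property 3 gives $\mathbf{Pr}[y=1\mid z]\le p(1+\zeta)=\eta$, so $m\le-\beta$. Thus this is a template, with
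$$b=-\beta+O(\zeta),\qquad V=\eta H(\beta)+(1-\eta)H(-\beta)+O(\zeta).$$
Hence $H(b)-V\ge\eta\,(H(-\beta)-H(\beta))-O(\zeta)$, which is positive for small $\zeta$. Lemma 4 completes the proof. ∎

### 4.3 Power links and the logistic link

For these links a quadratic score is enough.

**Theorem 7.**

*(a) Let $k\ge20$ be an integer and $\epsilon=4^{-k}/2$. For the squared loss, $\mathrm{opt}_{\rm RCN}+\epsilon$ is $\Omega(k)$-hard on the links $\mathrm{sign}(t)\min\{W|t|,1\}^k$, $W>0$. For these links, $\Psi(u)/u^k$ is non-increasing.*

*(b) Fix $c\in(0,\frac12)$, and let $\epsilon$ be sufficiently small. For the reject option at cost $c$, $\mathrm{opt}_{\rm RCN}+\epsilon$ is $\Omega_c(\epsilon^{-2/5})$-hard on the logistic links $\tanh(Wt)$, $W>0$.*

*Proof.* (a) Let $\sigma_0(u):=\mathrm{sign}(u)\min\{|u|,1\}^k$, $n:=\lfloor k/20\rfloor$, $p:=2^{-k}$ and $Q(z):=(z^2+n)/(10n)$.

Richter's theorem [Ric57] states that the means of finitely many integrable functions under a probability measure are reproduced by some finitely supported probability measure. So there is a $(2n-1)$-design $A$ with
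$$\mathbf{Pr}_{z\sim A}[z^2\ge9n]=\mathbf{Pr}_{z\sim\mathcal N(0,1)}[z^2\ge9n]\ge\sqrt{2/\pi}\;e^{-8n}\ge e^{-9n}\ge8p .$$
With probability $p$, draw $z\sim A$ and set $m=1$. Otherwise, draw $z\sim G_n$ and set $m=p$.

The polynomial $Q$ is positive. By Fact 1, $Q<\frac12$ on the atoms of $G_n$, so $\sigma_0(Q)<p$ near them. This is therefore a $(2n-1,2)$-template with $0<b\le2p$. When $z^2\ge9n$ we have $\sigma_0(Q(z))=1$, so
$$H(b)-V=\tfrac14\big(\mathbf E[\sigma_0(Q(z))^2]-b^2\big)\ge\tfrac14(8p^2-4p^2)=4^{-k}>\epsilon .$$
Lemma 4 gives hardness with $C=(2n-1)/16=\Omega(k)$.

(b) Let $\sigma_0:=\tanh$, and define $\theta>0$ by $\tanh\theta=1-2c$. For odd $n$, let
$$\delta:=\frac1{32n^2},\qquad Q(z):=\theta\Big(1+\delta-\frac{z^2}{8n}\Big).$$
With probability $\frac12$, draw $z\sim G_n$ and set $m=\tanh(\theta(1+2\delta))$. Otherwise, draw $z\sim G_{n+1}$ and set $m=\tanh(\theta(1-2\delta))$.

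By Fact 1, all atoms have $z^2\le4n$, so $\theta/2\le Q\le\theta(1+\delta)$ on them. The atoms of $G_{n+1}$ have $z^2\ge1/n$, so $Q\le\theta(1-3\delta)$ there. Hence this is a $(2n-1,2)$-template.

Concavity of $\tanh$ on $[0,\infty)$ gives $0<b\le\tanh\theta$, so $H(b)=c$. On the other hand, $H\le c$ everywhere, and $z=0$ with probability at least $\frac1{2\sqrt n}$. Therefore
$$H(b)-V\ge\frac1{2\sqrt n}\cdot\frac{\tanh(\theta(1+\delta))-\tanh\theta}2=\Omega_c(n^{-5/2}).$$
This exceeds $\epsilon$ for some odd $n=\Omega_c(\epsilon^{-2/5})$, and Lemma 4 gives hardness with $C=(2n-1)/16$. ∎
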